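# The Optimal Dimension of Oblivious Sketches for k-Modes Clustering of Sparse Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FSketch algorithm of Bera, Pratap and Verma hashes categorical vectors with at most $\sigma$ non-missing attributes to categorical vectors of dimension $4\sigma$, so that tools such as $k$-modes can run on the output. We determine how short a sketch can be if it is chosen without seeing the data and must preserve the $k$-modes cost of every partition within $1\pm\varepsilon$. For $\sigma\ge1/\varepsilon$, $k\ge2$ and a small constant failure probability, the optimal dimension is
$$\Theta\left(\frac{\sigma}{\varepsilon}\min\left\{\frac{Q}{\log^2(2Q)},\ \frac{\log(\sigma k)}{\varepsilon\log\sigma}\right\}\right),\qquad Q=1+\frac{k^2}{\varepsilon\sigma}.$$
The lower bound allows arbitrary nonlinear maps, alphabets and attribute weights. The upper bound is attained by concatenating copies of FSketch, and does not depend on the number of points, attributes or categories. In contrast, $O(\log\sigma)$ weighted attributes preserve any fixed number of pairwise distances to any fixed accuracy.

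## 1 Introduction

A categorical record can be written as a vector in $\{0,1,\dots,c\}^n$, where $0$ marks a missing value. It is *$\sigma$-sparse* if at most $\sigma$ entries are non-zero. Records are compared by their Hamming distance $HD$ and are commonly clustered with $k$-modes [2].

A dataset is a finite list of $\sigma$-sparse vectors, called rows, which may repeat. A *$k$-partition* $P$ divides the rows into at most $k$ clusters, and its cost is
$$\mathrm{cost}(P)=\sum_{A\in P}\min_z\sum_{x\in A}HD(x,z).$$

Bera, Pratap and Verma [1] designed FSketch to have categorical output so that $k$-modes could be applied to it directly. They proved that a given distance can be estimated from sketches of dimension $4\sigma$ with additive error $O(\sqrt\sigma)$, and that dimension $O(\sqrt\sigma)$ suffices for close pairs. Their evidence for clustering is experimental. We ask what dimension clustering needs, and whether a different algorithm could use less.

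An *oblivious sketch* of dimension $d$ is a random pair $(\phi,w)$ drawn independently of the data. The map $\phi$ sends $\sigma$-sparse vectors to $d$-tuples of symbols from any alphabet. We call its coordinates *cells*, and cell $j$ has weight $w_j\ge0$. Sketches are compared by
$$W(x,y)=\sum_{j=1}^d w_j\,\mathbf 1[\phi_j(x)\ne\phi_j(y)].$$
Let $\mathrm{cost}_\phi(P)$ be the $k$-modes cost of the sketched rows in this weighted Hamming distance, with arbitrary $d$-tuples as centres. Equal weights give ordinary $k$-modes, up to scaling.

**Problem statement:** Call a sketch *$(k,\varepsilon,\delta)$-faithful* if, for every dataset, with probability at least $1-\delta$,
$$(1-\varepsilon)\,\mathrm{cost}(P)\le\mathrm{cost}_\phi(P)\le(1+\varepsilon)\,\mathrm{cost}(P)\quad\text{for all $k$-partitions }P.$$
We seek the least dimension of a faithful sketch. With such a sketch, any near-optimal clustering of the sketches is near-optimal for the data.

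### 1.1 Challenges in the existing approaches

A guarantee for one distance does not directly give faithfulness. A union bound over pairs introduces the number of rows. Moreover, the partition is chosen after the hash functions, and a mode of the sketches need not be the sketch of any vector.

For lower bounds, the main difficulty is that $\phi$ and $w$ are arbitrary. With equal weights, $\Omega(\sigma)$ cells are needed just to represent both distance $1$ and distance $\sigma$. With general weights this argument fails, as Theorem 2 shows. Collision arguments also do not apply directly, since a nonlinear map need not assign attributes to cells.

### 1.2 Overview of results

Logarithms are natural. Put
$$Q=1+\frac{k^2}{\varepsilon\sigma},\qquad d^*=\frac{\sigma}{\varepsilon}\min\left\{\frac{Q}{\log^2(2Q)},\ \frac{\log(\sigma k)}{\varepsilon\log\sigma}\right\}.$$

**Theorem 1.** *There is an absolute constant $\theta_0>0$ such that the following hold for $0<\varepsilon,\delta\le\theta_0$, $\sigma\ge1/\varepsilon$ and $k\ge2$.*

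1. *For all $n$ and $c$, a concatenation of FSketches with equal weights is $(k,\varepsilon,\delta)$-faithful in dimension $O_\delta(d^*)$.*
2. *If $n\ge(\sigma k)^3$, every $(k,\varepsilon,\delta)$-faithful sketch has dimension $\Omega(d^*)$, even for binary data.*

The formula has three ranges.

| Number of clusters | Optimal dimension | Attained by |
|---|---|---|
| $k\le\sqrt{\varepsilon\sigma}$ | $\sigma/\varepsilon$ | one FSketch |
| $\sqrt{\varepsilon\sigma}\le k\le\sqrt\sigma\log(1/\varepsilon)$ | $k^2/(\varepsilon^2\log^2(2Q))$ | a random number of copies |
| $k\ge\sqrt\sigma\log(1/\varepsilon)$ | $\sigma\log k/(\varepsilon^2\log\sigma)$ | $\Theta(\log k/(\varepsilon\log\sigma))$ copies |

**Consequences for FSketch:** For constant $\varepsilon$ and $k\le\sigma^{O(1)}$, a dimension linear in $\sigma$ is sufficient. It is also necessary, already for two clusters. It ceases to be sufficient for any oblivious method when $\varepsilon\to0$ or when $k$ is superpolynomial in $\sigma$.

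**Distances versus clustering:** Weights never improve the order of $d^*$, but they help exponentially with individual distances.

**Theorem 2.** *For fixed $\varepsilon,\delta\in(0,1)$ there is an oblivious sketch of dimension $O(\log\sigma)$ such that each pair of $\sigma$-sparse vectors satisfies $|W(x,y)-HD(x,y)|\le\varepsilon HD(x,y)$ with probability at least $1-\delta$.*

Thus an arbitrarily small constant error and failure probability for each pair does not make a categorical sketch faithful, even for $k=2$.

### 1.3 Organisation of the paper

Section 2 reviews earlier work. Sections 3 and 4 prove the two parts of Theorem 1, and Section 5 concludes. The appendices contain the longer proofs of lemmas and the proof of Theorem 2.

## 2 Related work

**Dimensionality reduction for clustering:** In Euclidean space, Cohen et al. [3] preserve all $k$-means costs with $O(k/\varepsilon^2)$ random dimensions. Becchetti et al. [4] and Makarychev, Makarychev and Razenshteyn [5] made the dependence on $k$ logarithmic. The bound in [5] is $O(\log(k/\varepsilon)/\varepsilon^2)$ and also covers $k$-medians. Theorem 1 answers the corresponding question for sparse categorical data. Our upper bound borrows from [3, 5] the comparison with a fixed good clustering and the idea that rare bad pairs can be tolerated.

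Other work in Hamming or $\ell_1$ space estimates the optimal cost [6], reduces the number of points [7], or selects features after seeing the data [8]. We know of no earlier determination of the oblivious dimension for $k$-modes.

**Embedding sparse vectors:** Expander matrices preserve $\ell_1$ distances between all $\sigma$-sparse vectors in dimension $O(\sigma\log(n/\sigma)/\varepsilon^2)$ [9]. Lower bounds for such linear maps appear in [10]. The closest work is by Silwal, Woodruff and Zhang [11]. They give nonlinear embeddings of non-negative sparse vectors whose dimension is logarithmic in the number of points. They also prove quadratic lower bounds for linear and smooth maps that preserve most norms essentially exactly.

Our upper bound depends on neither $n$ nor the number of points. Our lower bound assumes nothing about the map, though its target must be categorical. Its last step is an entropy form of a pigeonhole argument of the kind used by Nelson and Nguyen [12].

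**Sketching algorithms:** Concatenating independent hash tables is standard; see, for example, Kane and Nelson [13]. Theorem 2 combines the geometric subsampling used for counting distinct elements [14] with a random shift of the sampling rates, as in Li, Woodruff and Yasuda [15].

| Notation | Meaning |
|---|---|
| $D(x,y)$ | attributes on which $x$ and $y$ differ |
| $S(x,y)$ | cells on which $\phi(x)$ and $\phi(y)$ differ |
| $w(E)$ | total weight of a set $E$ of cells |
| $\langle F\rangle_P$ | $\sum_{A\in P}\lvert A\rvert^{-1}\sum_{x,y\in A}F(x,y)$ |

## 3 Concatenated FSketch and clustering cost

Replacing $(\sigma,\varepsilon)$ by $(C\sigma,\varepsilon/C)$ changes $d^*$ by a constant factor. It therefore suffices to obtain error $O(\varepsilon)$, and we may assume that $\sigma$ is large in terms of $\delta$.

### 3.1 Construction

An FSketch of width $b$ draws a uniform map $\rho:[n]\to[b]$ and uniform multipliers $r_i\in\mathbb F_p$. Cell $j$ stores $\sum_{\rho(i)=j}r_ix_i \bmod p$, and its *bucket* is $\rho^{-1}(j)$. We concatenate $t$ independent copies and give all $d=tb$ cells weight $1/t$. There are two choices of parameters.

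- **Choice I.** Let $L\ge0$ be the least integer with $(L+1)^2\,2^L\ge k^2/(\varepsilon\sigma)$. Set $d=2^L\lceil K\sigma/\varepsilon\rceil$, where $K$ is a large constant depending on $\delta$. Draw $t$ uniformly from $\{1,2,4,\dots,2^L\}$ and set $b=d/t$.
- **Choice II.** Set $t=\lceil10\log(\sigma k)/(\varepsilon\log\sigma)\rceil$ and $b=\lceil4e\sigma/\varepsilon\rceil$.

Since $2^L=\Theta(Q/\log^2(2Q))$, the smaller of the two dimensions is $O_\delta(d^*)$. We take a prime $p>c$ that is at least $2\sigma t(\sigma k)^{10}$ for every possible $t$.

Information can be lost in two ways. First, differing attributes can share a bucket. For a set $D$ of attributes, define
$$\ell(D)=\frac1t\sum_{\text{buckets }B}(|D\cap B|-1)_+,\qquad \ell(x,y)=\ell(D(x,y)).$$
Given $t$, if $|D|=h$, inserting the attributes one at a time shows that $t\,\ell(D)$ is stochastically dominated by $\mathrm{Bin}(th,h/b)$. The bound $\Pr[\mathrm{Bin}(N,q)\ge r]\le(eNq/r)^r$ gives
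$$\Pr[\ell(D)>\varepsilon h]\le\left(\frac{eh}{\varepsilon b}\right)^{\lfloor\varepsilon th\rfloor+1}.\tag{1}$$

Second, two vectors can differ on a bucket and still receive the same symbol there. Call such a pair *confused*. A pair differs on at most $2\sigma t$ buckets. As $p>c$, it is confused with probability at most $2\sigma t/p\le(\sigma k)^{-10}$.

### 3.2 From clusters to pairs

For a discrete random variable $Z$, write $f(Z)=1-\max_v\Pr[Z=v]$. If $x$ is uniform in a cluster $A$, that cluster costs $|A|\sum_if(x_i)$. The next lemma controls the effect of merging attributes by a quantity that involves only pairs.

**Lemma 3.** *Let $x,y$ be independent, identically distributed vectors and $B$ a set of attributes. Let $x_B$ be the restriction of $x$ to $B$, and let $\Lambda=\mathbb E(|D(x,y)\cap B|-1)_+$. Then*
$$f(x_B)\ge\sum_{i\in B}f(x_i)-5\Lambda .$$

*Proof.* Discard the attributes outside $B$. For fixed $z$ put $\Lambda_z=\mathbb E(|D(x,z)|-1)_+$. Then $\Lambda=\mathbb E\Lambda_y$, and
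$$\sum_if(x_i)\le\mathbb E|D(x,z)|=\Pr[x\ne z]+\Lambda_z .$$
If the most likely value $z$ has probability at least $1/4$, then $\Lambda_z\le4\Lambda$ and we are done. Otherwise choose any $z$ with $\Lambda_z\le\Lambda$. If $\Lambda>1/4$, the right side is at most $5\Lambda$.

In the remaining case let $m_i=\Pr[D(x,z)=\{i\}]$, numbered so that $m_1$ is largest. Their sum $m$ is at least $1-\frac14-\Lambda\ge\frac12$. Two vectors that differ from $z$ in different single attributes are at distance two. Hence $\Lambda\ge m^2-\sum_im_i^2\ge m(m-m_1)$, and
$$\sum_{i\ne1}f(x_i)\le\sum_{i\ne1}\Pr[x_i\ne z_i]\le(m-m_1)+2\Lambda_z\le4\Lambda .$$
Finally, $f(x_1)\le f(x_B)$. ∎

Applying this to every cluster and bucket gives the following bound.

**Lemma 4.** *For every outcome of the construction and every partition $P$,*
$$(1-\varepsilon)\,\mathrm{cost}(P)-5\langle\ell\rangle_P-\frac{2\sigma}{\varepsilon}\langle\mathbf 1_{\rm confused}\rangle_P\le\mathrm{cost}_\phi(P)\le\mathrm{cost}(P).$$

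### 3.3 Analysis of the sketch

Two further lemmas bound the error terms for all partitions at once. Lemmas 4–6 are proved in Appendix A.

**Lemma 5.** *Suppose a random symmetric relation declares each pair of $\sigma$-sparse vectors bad with probability at most $(\sigma k)^{-10}$. For any dataset, with probability $1-O(1/\sigma)$, every $k$-partition satisfies $\langle\mathbf 1_{\rm bad}\rangle_P\le\sigma^{-3}\mathrm{cost}(P)$.*

**Lemma 6.** *Under Choice I, with probability $1-O(K^{-1/2})$, every $k$-partition satisfies $\langle\ell\rangle_P=O(\varepsilon)\,\mathrm{cost}(P)$.*

*Proof of Theorem 1(1).* By Lemma 5 and $\varepsilon\ge1/\sigma$, the confusion term in Lemma 4 is at most $2\varepsilon\,\mathrm{cost}(P)$. Lemma 6 now settles Choice I.

For Choice II, call a pair bad if $\ell(x,y)>\varepsilon HD(x,y)$. By concavity, $h\log(4\sigma/h)\ge\log\sigma$ for $1\le h\le2\sigma$. So (1) bounds the probability that a pair at distance $h$ is bad by
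$$(h/4\sigma)^{\varepsilon th}\le\sigma^{-\varepsilon t}\le(\sigma k)^{-10}.$$
We have $\ell\le\varepsilon HD+2\sigma\mathbf 1_{\rm bad}$, and $\langle HD\rangle_P\le2\,\mathrm{cost}(P)$ by the triangle inequality. Lemmas 4 and 5 finish the proof. ∎

### 3.4 Complexity analysis and sketch updating

With the smallest admissible prime, a cell takes $O(\log(c\sigma k))$ bits. A sketch has at most $t\sigma=O(\varepsilon d)$ non-zero cells and is built in one pass. Changing one attribute updates $t$ cells, by the rule in [1].

## 4 Lower bound for arbitrary sketches

Fix a $(k,\varepsilon,\delta)$-faithful sketch of dimension $d$, and put $\theta=\varepsilon+\delta$. All implied constants in this section are absolute, and $\theta_0$ is small enough in terms of them. We identify binary vectors with subsets of $[n]$.

We first show that, near some base point, the sketch behaves like a hashing scheme. We then count its collisions.

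### 4.1 What a faithful sketch preserves

**Observation 7.** *For vectors and distributions chosen independently of the sketch, each of the following holds with probability at least $1-\delta$.*

- *(a) Given at most $k+1$ vectors, $W$ preserves all their distances within $1\pm\varepsilon$.*
- *(b) Given $x,x'$ and a distribution of $y$ with rational probabilities, $\mathbb E_yW(x,y)$ is within $1\pm\varepsilon$ of $\mathbb E_yHD(x,y)$, and likewise for $x'$.*

*Proof.* For (a), use the partitions that consist of one pair and singletons. For (b), realise the distribution by a list $Y$ and add $|Y|$ copies each of $x$ and $x'$. Put $Y$ with the copies of $x$, and leave the copies of $x'$ alone. Then $x$ and $\phi(x)$ are modes of the first cluster, and the second costs nothing. Then exchange $x$ and $x'$. ∎

Checking one cell at a time gives
$$w\big(S(z,x)\cap S(z,y)\big)\le W(z,x)+W(z,y)-W(x,y).\tag{2}$$

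A *block of size $h$* is the set formed by $h$ independent uniform draws from $[n]$. Each experiment below uses at most $\sigma k$ draws. Since $n\ge(\sigma k)^3$, some element is drawn twice with probability at most $\varepsilon$.

### 4.2 Local structure

Let $s=\lfloor\sigma/2\rfloor$, let $\mathcal H=\{1,2,4,\dots,h^*\}$ consist of the powers of two up to $s/800$, and put
$$\beta=100\varepsilon/h^*=\Theta(\varepsilon/\sigma).$$

**Lemma 8.** *Prescribe a list of at most $k$ block sizes from $\mathcal H$. There are an outcome $(\phi,w)$, a vector $z$ and sets of cells $R(a)\subseteq S(z,z\cup\{a\})$, for $a\in[n]$, with the following properties. Here $p_j=\Pr_a[j\in R(a)]$ for uniform $a$.*

- *(i) $w(R(a))\le2$ for every $a$, and $\sum_jw_jp_j\ge1/4$.*
- *(ii) $p_j\le\beta$ for every $j$.*
- *(iii) Let $j\in R(a)$, and let $I$ be a block of size $h\in\mathcal H$ with one specified draw fixed to $a$. Then $j\in S(z,z\cup I)$ with probability at least $9/10$.*
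- *(iv) Draw independent blocks of the prescribed sizes. With probability at least $9/10$, every two of them, $I$ and $I'$, of the same size $h$ satisfy $w\big(S(z,z\cup I)\cap S(z,z\cup I')\big)\le4\varepsilon h$.*

The set $R(a)$ plays the role of the cells to which attribute $a$ is hashed. The proof, in Appendix B, restricts the sketch to a random subcube. There the Friedgut–Kalai–Naor theorem shows that most of the weight separating opposite corners lies on cells governed by a single attribute.

### 4.3 Counting collisions

*Proof of Theorem 1(2).* We prove three bounds.

**Few clusters:** A cell with $p_j>0$ has weight at most $2$. So (i) and (ii) give $1/4\le2\beta d$, that is,
$$d=\Omega(\sigma/\varepsilon).\tag{3}$$

**The middle range:** We claim that, for $k\le\sigma$,
$$d=\Omega\left(\frac\sigma\varepsilon\min\left\{\frac{Q}{\log^2(2Q)},\frac1\varepsilon\right\}\right).\tag{4}$$
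By (3) we may assume that $Q$ exceeds a large constant. Put $\tau=1/(64\beta d)=\Theta(\sigma/(\varepsilon d))$. We may assume $\tau\ge8\varepsilon$ and $\tau\ge1/Q$, since otherwise (4) holds. Also $\tau\le1/8$, because $\beta d\ge1/8$.

For $\kappa\in(\tau,2]$, let $h(\kappa)$ be the largest $h\in\mathcal H$ with $8\varepsilon h<\kappa$. Then $\kappa=O(\varepsilon h(\kappa))$; when $h(\kappa)=h^*$ this uses $\varepsilon\sigma\ge1$. The function $h(\cdot)$ takes $m=O(\log Q)$ values. Prescribe $k'=\lfloor k/m\rfloor$ blocks of each of these sizes and apply Lemma 8. We have $k'\ge2$ because $k^2\ge Q-1$.

For independent uniform $a,a'$, let $\kappa(a,a')=w(R(a)\cap R(a'))$. Properties (i) and (ii) and Cauchy–Schwarz give
$$\mathbb E_{a'}\,\kappa(a,a')\le2\beta\ \text{ for every }a,\qquad \mathbb E\kappa^2\ge\sum_jw_j^2p_j^2\ge\frac1{16d}.$$
Consequently
$$\mathbb E\big[\kappa^2\mathbf 1_{\kappa>\tau}\big]\ge\frac1{16d}-2\beta\tau=\frac1{32d}.$$

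Call two draws *linked* if they lie in different blocks of the same size $h$ and their overlap satisfies $\kappa>\tau$ and $h(\kappa)=h$. The number $X$ of linked pairs has
$$\mathbb EX=\binom{k'}2\,\mathbb E\big[h(\kappa)^2\,\mathbf 1_{\kappa>\tau}\big]=\Omega\left(\frac{k'^2}{\varepsilon^2d}\right).$$
Fix the value of one draw in a block of size $h$. By Markov's inequality, the expected number of draws linked to it is at most $k'h\cdot2\beta/(8\varepsilon h)=O(k/\sigma)=O(1)$. Disjoint pairs of draws are independent. Therefore $\mathbb EX^2\le(\mathbb EX)^2+C\,\mathbb EX$ for an absolute constant $C$.

Now fix the values $a\in I$ and $a'\in I'$ of a linked pair. By (iii), the expected weight of $R(a)\cap R(a')$ missing from $S(z,z\cup I)\cap S(z,z\cup I')$ is at most $\kappa/5$. With probability at least $3/5$, the weight that remains is at least $\kappa/2>4\varepsilon h$, which violates the inequality in (iv).

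Let $X'\le X$ count the linked pairs whose blocks violate that inequality. Then $\mathbb EX'\ge\frac35\mathbb EX$, and
$$\frac1{10}\ge\Pr[X'>0]\ge\frac{(\mathbb EX')^2}{\mathbb EX^2}\ge\frac9{25}\cdot\frac{\mathbb EX}{\mathbb EX+C}.$$
Thus $\mathbb EX\le C$, so $d=\Omega(k^2/(\varepsilon^2\log^2Q))$. This proves (4).

If $k>\sigma$, the sketch is also faithful for $\sigma$ clusters, and (4) gives $d=\Omega(\sigma/\varepsilon^2)$. The theorem follows for all $k\le\sigma^{200}$.

**Many clusters:** Let $k>\sigma^{200}$ and prescribe $k$ blocks of size one. Every set $E$ of cells with $w(E)>4\varepsilon$ satisfies
$$\Pr_a[E\subseteq R(a)]\le2/k.\tag{5}$$
Otherwise, with probability at least $1/2$, two of the $k$ sets $R(a)$ would contain $E$, contradicting (iv).

Let $J$ contain each cell independently with probability $256\varepsilon$. The *signature* of $a$ is $R(a)\cap J$ together with a fixed heaviest cell of $R(a)$, if there is one.

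By (i), $w(R(a))\ge1/8$ with probability at least $1/16$. For such an $a$, the signature weighs more than $4\varepsilon$ with probability at least $1/2$ over $J$. This is immediate if some cell of $R(a)$ weighs more than $4\varepsilon$. If none does, $w(R(a)\cap J)$ has mean $\mu\ge32\varepsilon$ and variance at most $4\varepsilon\mu$, and Chebyshev's inequality applies.

By (5), the entropy of the signature of a uniform $a$, averaged over $J$, is therefore at least $\frac1{32}\log(k/2)$. For fixed $J$, subadditivity and (ii) bound this entropy by $|J|\beta\log(e/\beta)+\log(d+1)$. Since $\varepsilon\ge1/\sigma$, we have $\log(e/\beta)=O(\log\sigma)$ and $\log(d+1)\le3\log\sigma+\varepsilon^2d/\sigma$. Hence
$$\frac1{32}\log\frac k2\le O\left(\frac{\varepsilon^2d\log\sigma}{\sigma}\right)+3\log\sigma .$$
As $k>\sigma^{200}$, this gives $d=\Omega(\sigma\log k/(\varepsilon^2\log\sigma))$. ∎

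## 5 Conclusion

With a suitable width and number of copies, FSketch preserves every $k$-modes cost. No oblivious categorical sketch does so in a dimension smaller by more than a constant factor.

The result assumes $\sigma\ge1/\varepsilon$ and a small constant failure probability, and we have not optimised the constants. It concerns running $k$-modes directly on the sketches, so it does not restrict methods that first decode them. The optimal dependence on $\delta$ as $\delta\to0$ remains to be determined.

## Appendix A: Proofs from Section 3

**Proof of Lemma 4.** For the upper bound, use the sketch of each cluster's mode as its centre. A differing attribute affects at most $t$ cells, each of weight $1/t$.

For the lower bound, fix a cluster $A$ and a cell with bucket $B$, and let $x,y$ be independent and uniform in $A$. Let $q$ be the largest probability of a symbol in this cell. Let $\pi$ be the probability that $x_B\ne y_B$ while their symbols agree. Then
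$$\pi\ge q\big(q-\max_v\Pr[x_B=v]\big)=q\big(f(x_B)-(1-q)\big).$$
If $q\ge\varepsilon$, this gives $1-q\ge f(x_B)-\pi/\varepsilon$. If $q<\varepsilon$, then $1-q\ge(1-\varepsilon)f(x_B)$. In both cases $1-q\ge(1-\varepsilon)f(x_B)-\pi/\varepsilon$.

Apply Lemma 3, multiply by $|A|/t$, and sum over cells and clusters. Only confused pairs contribute to $\pi$, each in at most $2\sigma t$ cells. ∎

For the next two proofs, fix an optimal $k$-partition. In each of its clusters choose a row nearest to the mode as the *representative*, and write $\bar x$ for the representative of $x$. For every $k$-partition $P$,
$$\Delta:=\sum_xHD(x,\bar x)\le2\,\mathrm{cost}(P).$$
If $F(x,y)=g(x)$, then $\langle F\rangle_P=\sum_xg(x)$. For any $F$, applying Cauchy–Schwarz within clusters and then across them gives
$$\langle F\rangle_P\le\Big(k\sum_{x,y}F(x,y)^2\Big)^{1/2}.\tag{6}$$

**Proof of Lemma 5.** Let $\gamma=(\sigma k)^{-10}$. Except with probability $k^2\gamma$, no pair of representatives is bad.

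At most $\Delta$ rows have $x\ne\bar x$. Let $Z_1$ count those that form a bad pair with some representative, and let $Z_2$ count the bad ordered pairs among all these rows. If no pair of representatives is bad, (6) gives
$$\langle\mathbf 1_{\rm bad}\rangle_P\le2Z_1+\sqrt{kZ_2}\quad\text{for all }P.$$
The right side has expectation at most $(2k\gamma+\sqrt{k\gamma})\Delta\le3\sigma^{-5}\Delta$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 6.** Put $M=\varepsilon^2d$. The definition of $L$ gives $M\ge Kk^2/(L+1)^2$. Since $\varepsilon\sigma\ge1$, we have $L+1=O(\log k)$, so also $M=\Omega(Kk)$.

*Step 1: representatives.* We show that $\ell\le\varepsilon HD$ on all pairs of representatives with probability $1-O(K^{-1/2})$.

Given $t$, consider a pair at distance $h$ with $u=\varepsilon th\ge1$. The base in (1) equals $eu/M$ and is at most $1/2$. So the pair fails with probability at most $(eu/M)^2\,2^{2-u}=O(M^{-2})$. All such pairs together fail with probability $O(k^2/M^2)=O(K^{-2})$.

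For the other pairs, take a minimum spanning tree of the representatives, and write $|e|$ for the length of an edge. Two representatives at distance below $1/(\varepsilon t)$ are joined by a tree path whose edges are all shorter than $1/(\varepsilon t)$. The attributes on which such pairs differ therefore lie in a single set of size at most
$$V_t=\sum_{e:\,|e|<1/(\varepsilon t)}|e|.$$
Two attributes of this set share a bucket with probability at most $\min\{1,t^2V_t^2/d\}\le tV_t/\sqrt d$. Summing a geometric series for each edge gives $\sum_ttV_t\le2k/\varepsilon$. Averaging over the $L+1$ values of $t$, the failure probability is at most
$$\frac{2k}{(L+1)\sqrt M}\le\frac2{\sqrt K}.$$

*Step 2: all rows.* For sets $T,U$ of attributes, let $N(T,U)$ be the number of pairs $(i,i')\in T\times U$ with $i\ne i'$ that share a bucket, averaged over the $t$ copies. Given $t$, the collision events of distinct unordered pairs are pairwise independent. Hence $N(T,U)$ has conditional mean at most $|T||U|/b$. Its deviation $N^\circ(T,U)$ from that mean satisfies
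$$\mathbb E\,N^\circ(T,U)^2\le2|T||U|/d.\tag{7}$$

Write $T_x=D(x,\bar x)$ and $U=D(\bar x,\bar y)$. Then $D(x,y)\subseteq U\cup T_x\cup T_y$. Inserting these three sets in order gives
$$\ell(x,y)\le\ell(U)+N(T_x,T_x)+N(T_y,T_y)+N(T_x,T_y)+N(T_x,U)+N(T_y,U).$$
All the sets have size at most $2\sigma\le\varepsilon b$, so each of the five means is at most $\varepsilon|T_x|$ or $\varepsilon|T_y|$. For non-empty $U$ we also have
$$N^\circ(T_x,U)\le\varepsilon|U|+\frac{N^\circ(T_x,U)^2}{\varepsilon|U|}.$$
The triangle inequality gives $\langle|U|\rangle_P\le\langle HD\rangle_P+2\Delta\le6\,\mathrm{cost}(P)$. On the event of Step 1, (6) therefore yields $\langle\ell\rangle_P\le O(\varepsilon)\,\mathrm{cost}(P)+Z$ for all $P$, where
$$Z=2\sum_x|N^\circ(T_x,T_x)|+\Big(k\sum_{x,y}N^\circ(T_x,T_y)^2\Big)^{1/2}+2\sum_x\sum_U\frac{N^\circ(T_x,U)^2}{\varepsilon|U|}.$$
In the last sum, $U$ runs over the at most $k$ non-empty sets $D(\bar x,\bar y)$. By (7),
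$$\mathbb EZ=O\left(\sqrt{k/d}+\frac{k}{\varepsilon d}\right)\Delta=O(\varepsilon\Delta/\sqrt K).$$
Thus $Z\le\varepsilon\Delta$ with probability $1-O(K^{-1/2})$. ∎

## Appendix B: Proof of Lemma 8

We use the Friedgut–Kalai–Naor theorem [16] in the form given in [17, Section 2.5].

**FKN theorem.** *If $g:\{0,1\}^s\to\{\pm1\}$ satisfies $\sum_i\hat g(\{i\})^2\ge1-\gamma$, then $g$ differs from one of the functions $\pm(-1)^{u_i}$ on an $O(\gamma)$ fraction of inputs.*

Given $(\phi,w)$, call a cell $j$ *stable at $x$* if, for every $h\in\mathcal H$ and for blocks $I$ of size $h$ and of size $h-1$,
$$\Pr_I[j\in S(x,x\cup I)]\le1/10.$$
These sizes sum to at most $4h^*$. Apply Observation 7(b) to the uniform mixture of the corresponding distributions of $x\cup I$. For any $x$ with $|x|\le s$ chosen independently of the sketch, with probability at least $1-\delta$,
$$w(\text{cells not stable at }x)\le10(1+\varepsilon)\cdot4h^*\le s/10.\tag{8}$$

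If $W(z,z\cup\{a\})\le2$, let $R_0(z,a)$ consist of the cells of $S(z,z\cup\{a\})$ that are stable at both $z$ and $z\cup\{a\}$. Otherwise let it be empty. Stability at $z\cup\{a\}$ gives property (iii) for these sets.

Draw $z$ by making $s-1$ uniform draws and keeping each with probability $1/2$. Let $a$ be a further independent draw.

**Step 1: $\mathbb E\,w(R_0(z,a))\ge3/4$.** Draw $a_1,\dots,a_s$ independently and identify $u\in\{0,1\}^s$ with $\{a_i:u_i=1\}$. Let $\Gamma=S(\mathbf 0,\mathbf 1)$ if the draws are distinct and $W(\mathbf 0,\mathbf 1)\le(1+\varepsilon)s$. Otherwise let $\Gamma=\emptyset$. Then $w(\Gamma)\le(1+\varepsilon)s$ always, and $\mathbb E\,w(\Gamma)\ge(1-O(\theta))s$.

For $j\in\Gamma$, set $g_j(u)=-1$ if $j\in S(\mathbf 0,u)$, and $g_j(u)=1$ otherwise. Let $u$ be uniform and $\bar u$ its complement. Obtain $u'$ by flipping each bit of $u$ with probability $1/4$.

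With probability $1-O(\theta)$, the draws are distinct and all six distances among $\mathbf 0,u,\bar u,\mathbf 1$ are preserved. In that case put $A=S(\mathbf 0,u)$ and $B=S(\mathbf 0,\bar u)$, so that $w(A)+w(B)\ge(1-\varepsilon)s$. Inequality (2) gives $w(A\cap B)\le2\varepsilon s$. Since $A\setminus\Gamma\subseteq S(u,\mathbf 0)\cap S(u,\mathbf 1)$, it also gives $w(A\setminus\Gamma)\le2\varepsilon s$, and likewise for $B$. So the cells of $\Gamma$ lying in exactly one of $A$ and $B$ weigh at least $(1-9\varepsilon)s$. Therefore
$$\mathbb E\sum_{j\in\Gamma}w_j\Pr[g_j(u)\ne g_j(\bar u)]\ge(1-O(\theta))s.$$
Observation 7(a) also gives
$$\mathbb E\sum_{j\in\Gamma}w_j\Pr[g_j(u)\ne g_j(u')]\le\mathbb E\min\{W(u,u'),2s\}\le\big(\tfrac14+O(\theta)\big)s.$$

For any $g:\{0,1\}^s\to\{\pm1\}$,
$$\Pr[g(u)\ne g(\bar u)]=\sum_{|T|\text{ odd}}\hat g(T)^2,\qquad\Pr[g(u)\ne g(u')]=\frac12\sum_T(1-2^{-|T|})\hat g(T)^2 .$$
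Comparing coefficients shows that
$$\sum_i\hat g(\{i\})^2\ge3\Pr[g(u)\ne g(\bar u)]-8\Pr[g(u)\ne g(u')].$$
With $\gamma_j=1-\sum_i\hat g_j(\{i\})^2$, we conclude that $\mathbb E\sum_{j\in\Gamma}w_j\gamma_j=O(\theta)s$.

Let $i(j)$ be the coordinate given by the FKN theorem for $g_j$. It does not depend on $u$. Write $u^i$ for $u$ with bit $i$ flipped. A cell $j\in\Gamma$ belongs to the set $R_0$ of the edge $\{u,u^{i(j)}\}$ unless one of three things happens. We bound the expected weight lost to each.

1. *The cell does not change along the edge.* This has probability $O(\gamma_j)$, so the loss is $O(\theta)s$.
2. *The cell is not stable at an endpoint.* Both endpoints are uniform in the cube. By (8), the loss is at most $s/5+O(\theta)s$.
3. *The edge has $W>2$.* Put $X_i=W(u,u^i)$. Observation 7(a) gives $\mathbb E\sum_i(1-X_i)_+=O(\theta)s$. Observation 7(b) gives $\sum_iX_i\le(1+\varepsilon)s$ with probability at least $1-\delta$. On that event,
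$$\sum_{i:X_i>2}X_i\le2\sum_i(X_i-1)_+\le2\varepsilon s+2\sum_i(1-X_i)_+ .$$
Off that event we lose at most $w(\Gamma)\le2s$. The expected loss is $O(\theta)s$.

The sets $R_0$ of the $s$ edges at $u$ thus have expected total weight at least $(4/5-O(\theta))s$. Each of these edges is distributed as $\{z,z\cup\{a\}\}$, which proves Step 1.

**Step 2: choosing the sketch and the base point.** Since $w(R_0)\le2$, Step 1 shows that $\mathbb E_a\,w(R_0(z,a))\ge1/2$ with probability at least $1/6$ over $(\phi,w,z)$.

Let $I,I'$ be independent blocks of size $h^*$, and put $q_j=\Pr_{I'}[j\in S(z,z\cup I')]$. Apply Observation 7(a) to $z$ and $z\cup I$. Apply Observation 7(b) to the same two vectors, with $y=z\cup I'$. If the draws of $z$ and $I$ are distinct, then $\mathbb E_{I'}HD(z\cup I,z\cup I')\ge2(1-\varepsilon)h^*$. Averaging (2) over $I'$ shows that, with probability $1-O(\theta)$,
$$\sum_{j\in S(z,z\cup I)}w_jq_j\le2(1+\varepsilon)h^*-2(1-\varepsilon)^2h^*\le6\varepsilon h^*.\tag{9}$$

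Next apply Observation 7(a) to $z$ and its unions with the prescribed blocks. By (2), the event in (iv) has overall probability $1-O(\theta)$.

By Markov's inequality we can fix $(\phi,w,z)$ so that $\mathbb E_a\,w(R_0(z,a))\ge1/2$, and so that (9) and the event in (iv) each fail with conditional probability $O(\theta)$. This establishes (iv).

**Step 3: removing crowded cells.** Let $\lambda_j=h^*\Pr_a[j\in R_0(z,a)]$, and consider a cell with $\lambda_j>0$. Let $N_j$ count the draws $a$ of $I$ with $j\in R_0(z,a)$. Let $E_j$ be the event that $N_j\ge1$ and $j\in S(z,z\cup I)$.

Property (iii) gives $\mathbb E[N_j\mathbf 1_{E_j}]\ge0.9\lambda_j$, while $\mathbb EN_j^2\le\lambda_j(1+\lambda_j)$. By stability at $z$ and Cauchy–Schwarz,
$$\frac1{10}\ge q_j\ge\Pr[E_j]\ge\frac{0.81\lambda_j}{1+\lambda_j}.$$
Hence $\lambda_j\le1/7$ and $q_j\ge\Pr[E_j]\ge0.7\lambda_j$.

Call $j$ *crowded* if $\lambda_j>100\varepsilon$, and let $Y=\sum_{j\text{ crowded}}w_j\mathbf 1_{E_j}$. Always $Y\le2h^*$. Crowded cells have $q_j\ge70\varepsilon$, so $Y\le6h^*/70$ whenever (9) holds. Therefore
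$$0.7\sum_{j\text{ crowded}}w_j\frac{\lambda_j}{h^*}\le\frac{\mathbb EY}{h^*}\le\frac6{70}+O(\theta).$$
Crowded cells thus contribute at most $1/4$ to $\mathbb E_a\,w(R_0(z,a))$. Deleting them from each $R_0(z,a)$ gives sets $R(a)$ that satisfy (i) and (ii), and (iii) is unaffected. ∎

## Appendix C: Proof of Theorem 2

Let $K=\lceil C/(\varepsilon^2\delta)\rceil$ and $g=\lceil C\delta^{-1}\log K\rceil$, where $C$ is a large absolute constant. Take a prime $p>\max\{c,K\}$. Draw $v$ uniformly from $\{1,\dots,g\}$, and set $\omega_0=1$ and $\omega_i=2^{v+(i-1)g}$ for $i\ge1$.

The sketch has one level for each $i$ with $\omega_i\le2\sigma$. Level $i$ keeps each attribute independently with probability $1/\omega_i$. It applies an FSketch of width $\omega_{i+1}/\omega_i\le2^g$ to the kept attributes and gives its cells weight $\omega_i$. The total dimension is $O(2^g\log\sigma)$, and cells of weight zero pad it to a fixed value.

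Equal vectors have equal sketches, so fix a pair at distance $h\ge1$. Each power of two occurs among $\omega_1,\omega_2,\dots$ with probability at most $1/g$. Except with probability $O(g^{-1}\log K)$, none of these numbers lies in $[h/K,Kh]$. Condition on such a $v$, and let $i$ satisfy $\omega_i\le h<\omega_{i+1}$.

The levels below $i$ have total weight $\omega_1+\dots+\omega_i\le2h/K$. The levels above $i$ keep a differing attribute with probability at most $2h/\omega_{i+1}\le2/K$, and otherwise contribute nothing.

Suppose level $i$ keeps $N$ differing attributes. Then $\omega_iN$ has mean $h$ and variance $h(\omega_i-1)\le h^2/K$. The level contributes at most $\omega_iN$. A kept differing attribute contributes $\omega_i$ unless its multiplier is zero or it shares a cell with another such attribute. So the expected shortfall from $\omega_iN$ is at most $h(1/p+h/\omega_{i+1})\le2h/K$.

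By Chebyshev's and Markov's inequalities, $|W-h|\le\varepsilon h$ except with probability $O\big(g^{-1}\log K+1/(\varepsilon^2K)\big)\le\delta$. ∎
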